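\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\osgm}{\texttt{OSGM}}
\newcommand{\osgmr}{\texttt{OSGM-R}}
\newcommand{\osgmh}{\texttt{OSGM-H}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}

\title{Perturbed Online Scaling Learns the Optimal Preconditioner\\ and Does Not Beat It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online scaled gradient methods learn a matrix stepsize by online gradient descent. They compete with the scaling matrix that is best for their own trajectory, which could be far better than the preconditioner that is best in the worst case. We ask how large this advantage is. For symmetric scaling matrices and a small online stepsize, we show that it vanishes once the steps carry a tiny random perturbation. On a smooth strongly convex function with Lipschitz Hessian, the trajectory-based rate and the actual contraction factor both converge to the worst-case rate of the optimal preconditioner for the Hessian at the minimizer. The scaling matrices converge to the set of such preconditioners. For diagonal and other linear classes, the gradients also solve the dual of the preconditioning semidefinite program. Perturbations of relative size $e^{-o(K)}$ over $K$ iterations suffice, while exponentially small ones need not. The results cover perturbed hypergradient descent and give it asymptotic complexity $\Ocal(\kappa^\star\log(1/\varepsilon))$, where $\kappa^\star$ is the optimal condition number. With learned heavy-ball momentum under a suitable cap, the same mechanism gives $\Ocal(\sqrt{\kappa^\star}\log(1/\varepsilon))$ on quadratics.
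\end{abstract}

\section{Introduction}

Let $f:\mathbb{R}^n\to\mathbb{R}$ be $L$-smooth and $\mu$-strongly convex, with minimizer $x^\star$, optimal value $f^\star$ and condition number $\kappa=L/\mu$. To solve
\[
\underset{x\in\mathbb{R}^n}{\text{minimize}}\quad f(x),
\]
the online scaled gradient method (\osgm) of Gao, Chu, Ye and Udell \cite{gao} iterates $x^{k+1}=x^k-P_k\nabla f(x^k)$ and learns $P_k$ in a convex set $\Pcal$ by online gradient descent. When the online loss is the ratio
\[
r_x(P):=\frac{f(x-P\nabla f(x))-f^\star}{f(x)-f^\star},
\]
they prove
\begin{equation}\label{eq:source}
f(x^{K+1})-f^\star\le (f(x^1)-f^\star)\big(\theta_K^\star+\Ocal(K^{-1/2})\big)^K,
\qquad \theta_K^\star:=\min_{P\in\Pcal}\frac1K\sum_{k=1}^K r_{x^k}(P).
\end{equation}
The rate $\theta_K^\star$ involves only the points that the method visits. It is at most the worst-case rate $\min_P\sup_x r_x(P)$, and this gives complexity $\Ocal(\kappa^\star\log(1/\varepsilon))$, where $\kappa^\star$ is the best condition number attainable in $\Pcal$.

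There is much room between the two rates, even for a quadratic. For a single generic point $x$, some diagonal matrix has $r_x(P)=0$. Gao et al.\ also observe \osgm{} outrunning the optimal diagonal preconditioner on a quadratic. However, the trajectory in \eqref{eq:source} is produced by the learner itself, and regret bounds say nothing about where it goes. This leads to our question.
\begin{center}
\emph{What is the value of $\theta_K^\star$, and which matrix does \osgm{} learn?}
\end{center}

We answer it for symmetric scaling matrices, after adding a tiny random perturbation to each step. The iterates turn out to be a worst-case opponent for the learner: each $x^k$ nearly maximizes $r_x(P_k)$ among points close to $x^\star$. The method therefore solves the minimax problem, and its trajectory-based rate is the minimax rate.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=12pt]
\item We determine the trajectory-based rate. It converges to the worst-case rate $\theta^\star$ of the best fixed matrix for $\nabla^2f(x^\star)$, and after a burn-in no single step does noticeably better (Theorem~\ref{thm:finite}). The bounds need no spectral gap and depend logarithmically on the size of the perturbation.
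\item We determine what is learned. Almost surely $P_k$ converges to the set of optimal preconditioners, and the contraction factor converges to $\theta^\star$ (Theorem~\ref{thm:limit}). For linear classes, the gradients give a dual certificate of optimality (Corollary~\ref{cor:dual}). All of this holds for the hypergradient surrogate too, which does not use $f^\star$.
\item We show that with learned momentum on quadratics, one-step hypergradients drive down the spectral radius of the iteration (Theorem~\ref{thm:momentum}).
\item We show that the symmetry and the perturbation are both needed (Proposition~\ref{prop:sharp}). If either is dropped, $\theta_K^\star$ can be asymptotically at most $1/4$ while the worst-case rate is $1-\Ocal(1/\kappa)$.
\end{itemize}

\subsection{Related literature}

\paragraph{Online scaling and hypergradient descent.}
Hypergradient descent goes back to \cite{almeida,baydin}. The analysis of \cite{gao} was developed further in \cite{chu,part1,part2} and extended to stochastic and splitting methods in \cite{sosgm,splitting}. These works bound convergence rates from above through regret. The complexity bounds in \cite{gao,sosgm} have $\kappa^\star$ for the ratio surrogate, but only $\kappa$ for the hypergradient surrogate on quadratics. The closest result on the limit of $P_k$ is \cite[Theorem 3.4]{chu}. It gives $P_k\to\nabla^2f(x^\star)^{-1}$ if this matrix belongs to $\Pcal$ and the gradient directions are uniformly independent. Learning of a dense inverse Hessian is also studied in a simplified noisy model in \cite{lodo}. We know of no earlier result that identifies the limit of $\theta_K^\star$ or $P_k$ for a general class, such as diagonal matrices, that excludes the inverse Hessian.

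\paragraph{Optimal preconditioning.}
Optimal diagonal preconditioners can be computed from the Hessian by semidefinite programming \cite{qu}. Kunstner et al.\ \cite{kunstner} use hypergradients as cutting planes and match the optimal diagonal preconditioner within a factor $\Ocal(\sqrt n)$. Wang et al.\ \cite{wang} design an adaptive rule aimed at the optimal scalar stepsize for quadratics. Closest in spirit is the work of Cohen et al.\ \cite{cohen}. In their heuristic continuous-time model of \texttt{RMSProp}, oscillations lead the preconditioner to the solution of a different convex program.

\paragraph{Techniques.}
A no-regret player facing best responses solves a zero-sum game \cite{freund}. That gradient iterations drift toward their worst case was shown for steepest descent by Akaike \cite{akaike}. We borrow from Jin et al.\ \cite{jin} the idea of coupling two runs to show that the set of unlucky perturbations is thin. The difficulty here is that the iteration matrix moves, and that it reacts to the perturbation.

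\section{Background and preliminaries}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean or spectral norm and $\mathbb{S}^n$ for the symmetric matrices. Inner products, projections $\Pi$ and distances between matrices refer to the Frobenius norm $\|\cdot\|_F$. We abbreviate $g^k:=\nabla f(x^k)$ and $r_k:=r_{x^k}$.

\subsection{Assumptions}

\begin{enumerate}[leftmargin=32pt,label=\textbf{A\arabic*:}]
\item $f$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$.
\item $f$ is twice differentiable and $\|\nabla^2f(x)-\nabla^2f(x')\|\le H\|x-x'\|$ for all $x,x'$.
\item $\Pcal\subset\mathbb{S}^n$ is compact and convex, contains $L^{-1}I$, has diameter at most $D$, and $\|P\|\le R$ on $\Pcal$.
\end{enumerate}
These hold unless stated otherwise. We rescale $f$ so that $L=1$ and $\mu=1/\kappa$. The letters $C,C_0,C_1$ denote constants that are at least $1$ and at most a polynomial in $\kappa$ and $R$. They do not depend on $n$, $H$, $D$ or $x^1$, and $C$ may change from line to line.

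\subsection{Worst-case rate and optimal preconditioner}

Let $A:=\nabla^2f(x^\star)$ and define
\[
E(P):=I-A^{1/2}PA^{1/2},\qquad \theta(P):=\|E(P)\|^2,\qquad \theta^\star:=\min_{P\in\Pcal}\theta(P).
\]
The function $\theta$ is convex, and we write $\Pcal^\star$ for its set of minimizers on $\Pcal$. If $f$ is quadratic, then $\theta(P)=\sup_{x\neq x^\star}r_x(P)$.

As in \cite{gao}, $\kappa^\star\le\kappa$ is the least $t$ such that some positive definite $P\in\Pcal$ satisfies $t^{-1}I\preceq P^{1/2}\nabla^2f(x)P^{1/2}\preceq I$ for all $x$. Hence
\begin{equation}\label{eq:thetakappa}
\theta^\star\le(1-1/\kappa^\star)^2\le 1-1/\kappa .
\end{equation}

We call $\Pcal$ a \emph{linear class} if $\Pcal=\{P\in\Scal:\|P\|\le R\}$, where $\Scal\subset\mathbb{S}^n$ is a subspace containing $I$ and $R>2/\mu$. Scalar matrices, diagonal matrices and symmetric sparsity patterns give examples. The optimal preconditioning problem for $A$ is then the semidefinite program
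\begin{equation}\label{eq:sdp}
\kappa_\Scal:=\min\{t:\ A^{-1}\preceq P\preceq tA^{-1},\ P\in\Scal\}.
\end{equation}
Note that $\|E(P)\|\le s$ if and only if $(1-s)A^{-1}\preceq P\preceq(1+s)A^{-1}$. So $\theta^\star=\big(\frac{\kappa_\Scal-1}{\kappa_\Scal+1}\big)^2$, and $\Pcal^\star$ consists of the solutions of \eqref{eq:sdp} multiplied by $2/(\kappa_\Scal+1)$.

\section{Perturbed online scaled gradient methods}\label{sec:method}

\subsection{Surrogate loss}

We treat together the ratio surrogate $r_x$ (\osgmr) and the hypergradient surrogate (\osgmh)
\[
h_x(P):=\frac{f(x-P\nabla f(x))-f(x)}{\|\nabla f(x)\|^2}.
\]
Let $N(x):=f(x)-f^\star$ for the former and $N(x):=\|\nabla f(x)\|^2$ for the latter. Up to a term independent of $P$, the loss at step $k$ is $w_kr_k(P)$, where
\[
w_k:=\frac{f(x^k)-f^\star}{N(x^k)}\in[\tfrac12,\kappa].
\]
The matrix that is best in hindsight therefore attains
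\[
\theta_K^\star:=\min_{P\in\Pcal}\frac{\sum_{k=1}^Kw_kr_k(P)}{\sum_{k=1}^Kw_k}.
\]
For \osgmr{} we have $w_k=1$, and this is the rate in \eqref{eq:source}.

\subsection{Online learning algorithm}

\begin{algorithm}[h]
\textbf{input} $x^1\ne x^\star$, $P_1\in\Pcal$, online stepsizes $\eta_k$, perturbation sizes $\sigma_k$\\
\For{$k=1,2,\dots$}{
draw $\xi^k$ uniformly from the unit ball, independently of the past\\
$x^{k+1/2}=x^k-P_kg^k+\sigma_k\|g^k\|\xi^k$\\
$P_{k+1}=\Pi_\Pcal[P_k-\eta_kG_k]$, where $G_k=-\nabla f(x^{k+1/2})(g^k)^\top/N(x^k)$\\
$x^{k+1}=x^{k+1/2}$ if $f(x^{k+1/2})\le f(x^k)$, and otherwise $x^{k+1}=x^k$ (a \emph{null step})
}
\caption{Perturbed \osgmr{} and \osgmh}\label{alg}
\end{algorithm}

With $\sigma_k=0$, Algorithm~\ref{alg} is the method of \cite{gao} with the simple comparison oracle. The perturbation costs no extra function or gradient evaluation. Unless stated otherwise, $\eta_k$ and $\sigma_k$ are deterministic, $\eta_k$ is nonincreasing, and
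\[
0<\sigma_k\le\sqrt{\eta_k}\le1 .
\]
Almost surely no iterate equals $x^\star$, and we consider only such runs. The usual regret analysis survives the perturbation.

\begin{lem}[Learnability]\label{lem:regret}
For every run and every $Q\in\Pcal$,
\begin{equation}\label{eq:onestep}
\|P_{k+1}-Q\|_F^2\le\|P_k-Q\|_F^2-2\eta_kw_k\big(r_k(P_k)-r_k(Q)\big)+C\eta_k^{3/2}.
\end{equation}
Moreover, with $\rho_K:=D^2/(2\eta_K)+C\sum_{k=1}^K\sqrt{\eta_k}$,
\begin{gather}
\textstyle\sum_{k=1}^Kw_k\big(r_k(P_k)-r_k(Q)\big)\le\rho_K,\label{eq:regret}\\
f(x^{K+1})-f^\star\le(f(x^1)-f^\star)\exp\big(-\tfrac{K}{2\kappa^2}+\tfrac{\rho_K}{\kappa}\big).\label{eq:crude}
\end{gather}
\end{lem}

\subsection{The trajectory as a best response}

Near $x^\star$, the vector $y^k:=A^{1/2}(x^k-x^\star)$ follows $y^{k+1}\approx E(P_k)y^k$. If $P_k$ were fixed, this would be the power method, and $r_k(P_k)$ would rise to $\theta(P_k)$. A direct comparison with the power method fails. The perturbation plants a component of size $\sigma_k$ in the worst direction, while $P_k$ moves by about $\eta_k$ per step, which may be exponentially larger. The learner also sees the perturbation and could conceivably cancel it.

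We instead apply the following elementary inequality, both to a run and to the difference of two runs. Its error term is quadratic in the disturbance and involves no spectral gap.

\begin{lem}[Disturbed power step]\label{lem:power}
Let $E\in\mathbb{S}^n$, $y\neq0$ and $y^+=Ey+p\ne0$. Then
\[
\frac{\|Ey^+\|^2}{\|y^+\|^2}\ge\frac{\|Ey\|^2}{\|y\|^2}-\frac{\|p\|^2}{\|y\|^2}.
\]
\end{lem}

\begin{thm}[Best response]\label{thm:best}
There is a constant $C_0$ with the following property. Let $\zeta\in(0,1]$, and let $m$ be an integer with $1/\zeta\le m\le\zeta/(C_0\eta_k)$. Conditionally on any value of $(x^k,P_k)$ with $H^2(f(x^k)-f^\star)\le\eta_k$,
\[
\mathbb{P}\Big[r_{k+m}(P_{k+m})<\min\{\theta(P_{k+m}),1\}-\zeta\Big]\le\frac{C_0\,n}{\sigma_k}\,e^{-m\zeta/10}.
\]
\end{thm}

The idea is as follows. By Lemma~\ref{lem:power}, a run that contracts quickly at the end of the window has contracted quickly throughout it. Take two such runs that initially differ in the worst direction. By the same lemma, their difference contracts slowly throughout the window. The difference can never exceed the sum of their norms, so it must have been exponentially small at the start.

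\section{Trajectory-based rate and learned scaling matrix}\label{sec:main}

\subsection{Finite horizon}

\begin{thm}[Value of the trajectory-based rate]\label{thm:finite}
Run Algorithm~\ref{alg} with either surrogate for $K$ iterations, with $\eta_k\equiv\eta$ and $\sigma_k\equiv\sigma$. For $\delta\in(0,1)$ let
\[
\ell:=\log\frac{3nK\,(1+H^2(f(x^1)-f^\star))}{\sigma\delta},\qquad
\Ecal_K:=C\Big(\sqrt{\eta\ell}+\frac{1+D^2}{\eta K}\Big).
\]
With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}[label=\rm(\alph*),leftmargin=24pt]
\item $|\theta_K^\star-\theta^\star|\le\Ecal_K$.
\item $f(x^{K+1})-f^\star\le(f(x^1)-f^\star)(\theta^\star+\Ecal_K)^K$.
\item $f(x^{k+1})-f^\star\ge(\theta^\star-C\sqrt{\eta\ell}\,)(f(x^k)-f^\star)$ whenever $C(1+D^2)/\eta\le k\le K$.
\item $\theta\big(\frac1K\sum_{k=1}^KP_k\big)\le\frac1K\sum_{k=1}^K\theta(P_k)\le\theta^\star+\Ecal_K$.
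\end{enumerate}
\end{thm}

Fix the problem and $\delta$. The stepsize $\eta\asymp K^{-1/2}$ of \cite{gao} gives $\Ecal_K=\Ocal(K^{-1/4}\sqrt\ell)$. If $\sigma\le K^{-1/2}$ and $\ell\le K$, the choice $\eta=(K^2\ell)^{-1/3}$ gives
\begin{equation}\label{eq:tuned}
\Ecal_K=\Ocal\big((\ell/K)^{1/3}\big).
\end{equation}
This tends to zero whenever $\sigma=e^{-o(K)}$.

\subsection{Hindsight and global convergence}

With decreasing stepsizes, the last iterate converges as well. We use
\begin{equation}\label{eq:schedule}
\eta_k=\eta_1k^{-a}\ \text{ with } 0<a<1,\qquad \log(1/\sigma_k)=o(k^a).
\end{equation}

\begin{thm}[Limit of the scaling matrix]\label{thm:limit}
Run Algorithm~\ref{alg} with either surrogate under \eqref{eq:schedule}. Almost surely,
\[
\dist(P_k,\Pcal^\star)\to0,\qquad \frac{f(x^{k+1})-f^\star}{f(x^k)-f^\star}\to\theta^\star,\qquad \theta_K^\star\to\theta^\star .
\]
\end{thm}

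So the trajectory-based guarantee has exactly one lasting benefit over a global worst-case guarantee: only the Hessian at the minimizer matters. If $A^{-1}\in\Pcal$, the theorem gives $P_k\to A^{-1}$ and Q-superlinear convergence, with no independence assumption on the gradients. Combining the theorem with \eqref{eq:thetakappa} gives the next statement.

\begin{coro}[Hypergradient descent]\label{cor:hyper}
Under \eqref{eq:schedule}, the asymptotic complexity of perturbed \osgmh{} is almost surely $\Ocal(\kappa^\star\log(1/\varepsilon))$.
\end{coro}

\begin{rem}
The bound of \cite{gao} for \osgmh{} is $\Ocal(\frac{1}{2\mu\gamma^\star}\log(1/\varepsilon))$, where $\gamma^\star$ is the best uniform lower bound on $-h_x(P)$ over a sublevel set. On a quadratic, $-h_x(P)\le(f(x)-f^\star)/\|\nabla f(x)\|^2=1/(2\|A\|)$ along the top eigenvector. That bound is thus no better than the bound for gradient descent, whatever $\Pcal$ is. Given a lower bound on $f^\star$, a double-loop method in \cite{gao} attains $\Ocal(\kappa^\star\log^2(1/\varepsilon))$, without needing \textbf{A2}.
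\end{rem}

\begin{rem}
On a quadratic with a linear class, the optimal preconditioner of \cite{gao} is normalized by $P^{1/2}AP^{1/2}\preceq I$ and has rate $(1-1/\kappa^\star)^2$. The learned matrices are larger by the factor $2\kappa^\star/(\kappa^\star+1)$. For large $\kappa^\star$, \osgm{} is therefore asymptotically twice as fast as that baseline, and rescaling accounts for the whole gain.
\end{rem}

\subsection{A dual certificate from the gradients}

Suppose that $X^+,X^-\succeq0$ and $X^+-X^-\perp\Scal$. Every feasible $(P,t)$ in \eqref{eq:sdp} satisfies
\[
\langle A^{-1},X^+\rangle\le\langle P,X^+\rangle=\langle P,X^-\rangle\le t\,\langle A^{-1},X^-\rangle .
\]
The dual of \eqref{eq:sdp} maximizes $\langle A^{-1},X^+\rangle/\langle A^{-1},X^-\rangle$ over such pairs.

\begin{coro}[Dual convergence]\label{cor:dual}
In Theorem~\ref{thm:limit}, let $\Pcal$ be a linear class with $s:=\sqrt{\theta^\star}>0$, and set
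\[
X_K^\pm:=\frac1K\sum_{k=1}^K\frac{(sg^k\pm g^{k+1})(sg^k\pm g^{k+1})^\top}{N(x^k)} .
\]
These matrices are bounded. Almost surely, every limit point $(X^+,X^-)$ is dual optimal:
\[
X^+-X^-\perp\Scal,\qquad \langle A^{-1},X^+\rangle=\kappa_\Scal\langle A^{-1},X^-\rangle>0 .
\]
\end{coro}

Here $X^+$ measures the part of the gradient that keeps its sign from step to step, and $X^-$ the part that alternates. Diagonal hypergradient descent balances the two in every coordinate, and this balance is exactly dual feasibility.

\section{Hypergradient surrogate with momentum}\label{sec:momentum}

Without momentum, the worst one-step rate of a symmetric matrix equals its long-run rate. Heavy-ball momentum \cite{polyak} separates the two. The worst one-step ratio of function value gaps is still at least $\theta^\star$, as one sees by taking $x^{k-1}=x^k$, but the long-run rate can be much smaller. We show that the learner follows the long-run rate, although it differentiates through a single step. Compare the short-horizon bias found under persistent noise in \cite{wu}.

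Let $f$ be quadratic and fix a cap $\bar\beta\in(0,1)$. With $x^0=x^1$ and $N_k:=\|g^k\|^2+\|g^{k-1}\|^2$, consider
\begin{equation}\label{eq:hb}
\begin{aligned}
x^{k+1}&=x^k-P_kg^k+\beta_k(x^k-x^{k-1})+\sigma_k\sqrt{N_k}\,\xi^k,\\
P_{k+1}&=\Pi_\Pcal\big[P_k+\eta_k\,g^{k+1}(g^k)^\top/N_k\big],\\
\beta_{k+1}&=\Pi_{[0,\bar\beta]}\big[\beta_k-\eta_k\langle g^{k+1},x^k-x^{k-1}\rangle/N_k\big].
\end{aligned}
\end{equation}
This is online gradient descent on $f(x^{k+1})/N_k$ in the variable $\Theta=(P,\beta)\in\Qcal:=\Pcal\times[0,\bar\beta]$. Unlike the momentum method of \cite{chu}, it has no null steps and no penalty on the step length. Let $\varrho(\Theta)$ be the spectral radius of the iteration matrix
\[
M(\Theta):=\begin{pmatrix}B(\Theta)&-\beta I\\ I&0\end{pmatrix},\qquad B(\Theta):=\beta I+E(P).
\]

\begin{thm}[Learning the spectral radius]\label{thm:momentum}
Let $\bar\varrho:=\max\{\sqrt{\bar\beta},\min_{\Theta\in\Qcal}\varrho(\Theta)\}$. Under \eqref{eq:schedule}, the iteration \eqref{eq:hb} almost surely satisfies
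\[
\limsup_{k\to\infty}\varrho(P_k,\beta_k)\le\bar\varrho,\qquad \limsup_{K\to\infty}\,(f(x^K)-f^\star)^{1/K}\le\bar\varrho^{\,2}.
\]
Moreover, $\bar\varrho\le\max\big\{\sqrt{\bar\beta},\,1-\frac{1}{(1-\bar\beta)\kappa^\star}\big\}$.
\end{thm}

The asymptotic complexity is thus $\Ocal\big((\frac1{1-\bar\beta}+(1-\bar\beta)\kappa^\star)\log(1/\varepsilon)\big)$. It is $\Ocal(\sqrt{\kappa^\star}\log(1/\varepsilon))$ when $1-\bar\beta$ has order $1/\sqrt{\kappa^\star}$. The cap requires an estimate of the number $\kappa^\star$, but the preconditioner is learned.

\section{Necessity of the assumptions}\label{sec:sharp}

\begin{prop}[When the trajectory does help]\label{prop:sharp}
Let $f(x)=\frac12(x_1^2/\kappa+x_2^2)$ with $\kappa>4$. Fix $x^1$ with nonzero first coordinate, and let $P_1=I$. Run Algorithm~\ref{alg} for $K$ iterations with either surrogate, any online stepsizes, and $\sigma_k\equiv\sigma(K)\ge0$. Suppose that either
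\begin{enumerate}[label=\rm(\alph*),leftmargin=24pt]
\item $\Pcal=\{\alpha I:0\le\alpha\le\kappa/2\}$ and $\sigma(K)\le(8\kappa)^{-K}$, or
\item $\Pcal=\Big\{\begin{pmatrix}1+t&t\sqrt\kappa\\0&1\end{pmatrix}:0\le t\le\kappa/2-1\Big\}$ and $\sigma(K)\to0$.
\end{enumerate}
Then $\limsup_{K}\theta_K^\star\le1/4$, whereas $\min_{P\in\Pcal}\sup_{x\ne0}r_x(P)\ge(1-2/\kappa)^2$.
\end{prop}

Part (a) shows that the conclusion of Theorem~\ref{thm:finite} fails for the unperturbed method, even from a random starting point. It also shows that the range $\sigma=e^{-o(K)}$ in \eqref{eq:tuned} cannot be extended to all exponential rates. Part (b) shows that nonsymmetric scaling matrices, which \cite{gao} allows, can give an advantage that survives perturbation.

\section{Conclusions and future directions}

With symmetric scaling matrices and a slight perturbation, \osgm{} is a primal-dual method for optimal preconditioning. The learner finds the primal solution and the iterates supply the dual one. Our constants grow polynomially with $\kappa$, so the results describe long runs and leave room for gains during the burn-in. They also concern small online stepsizes. It remains open what is learned with large online stepsizes, with \texttt{AdaGrad} as the learner, or with the gradient norm surrogate of \cite{gao}. Another open problem is the value of $\theta_K^\star$ for natural nonsymmetric classes such as triangular matrices.

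\begin{thebibliography}{99}
\bibitem{akaike} H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. \emph{Ann. Inst. Statist. Math.}, 11, 1959.
\bibitem{almeida} L. B. Almeida, T. Langlois, J. D. Amaral, A. Plakhov. Parameter adaptation in stochastic optimization. In \emph{On-line Learning in Neural Networks}, 1999.
\bibitem{baydin} A. G. Baydin, R. Cornish, D. Mart\'inez Rubio, M. Schmidt, F. Wood. Online learning rate adaptation with hypergradient descent. \emph{ICLR}, 2018.
\bibitem{chu} Y.-C. Chu, W. Gao, Y. Ye, M. Udell. Provable and practical online learning rate adaptation with hypergradient descent. arXiv:2502.11229, 2025.
\bibitem{part2} Y.-C. Chu, W. Gao, Y. Ye, M. Udell. Gradient methods with online scaling, Part II: Practical aspects. arXiv:2509.11007, 2025.
\bibitem{cohen} J. M. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. \emph{ICLR}, 2025.
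\bibitem{freund} Y. Freund, R. E. Schapire. Adaptive game playing using multiplicative weights. \emph{Games Econom. Behav.}, 29, 1999.
\bibitem{gao} W. Gao, Y.-C. Chu, Y. Ye, M. Udell. Gradient methods with online scaling. arXiv:2411.01803, 2024.
\bibitem{part1} W. Gao, Y.-C. Chu, Y. Ye, M. Udell. Gradient methods with online scaling, Part I: Theoretical foundations. arXiv:2505.23081, 2025.
\bibitem{jin} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, M. I. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
\bibitem{kunstner} F. Kunstner, V. S. Portella, M. Schmidt, N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. \emph{NeurIPS}, 2023.
\bibitem{lodo} I. Liao, R. Dangovski, J. Foerster, M. Solja\v{c}i\'c. Learning to optimize quasi-Newton methods. arXiv:2210.06171, 2022.
\bibitem{polyak} B. T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.}, 4, 1964.
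\bibitem{qu} Z. Qu, W. Gao, O. Hinder, Y. Ye, Z. Zhou. Optimal diagonal preconditioning. \emph{Operations Research}, 2024.
\bibitem{wang} Y. Wang, L. Ballotta, R. Carli, X. Cao, L. Schenato. Pursuing optimal stepsize in adaptive gradient-based quadratic optimization. arXiv:2608.03546, 2026.
\bibitem{wu} Y. Wu, M. Ren, R. Liao, R. Grosse. Understanding short-horizon bias in stochastic meta-optimization. \emph{ICLR}, 2018.
\bibitem{splitting} W. Zhang, W. Gao, M. Udell. Operator splitting methods with online scaling. arXiv:2609.10732, 2026.
\bibitem{sosgm} W. Zhang, W. Gao, Y. Ye, M. Udell. Stochastic gradient methods with online scaling. arXiv:2609.11751, 2026.
\end{thebibliography}

\appendix

\section{Proof of results in Section \ref{sec:method}}

\subsection{Auxiliary results}

In all proofs we take $x^\star=0$ and $f^\star=0$. We write $y=A^{1/2}x$, with matching superscripts, and
\[
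q(y,P):=\frac{\|E(P)y\|^2}{\|y\|^2}\le\theta(P),\qquad \hat r_k:=\frac{f(x^{k+1/2})}{f(x^k)}.
\]
Thus $f(x^{k+1})=\min\{\hat r_k,1\}f(x^k)$.

The quantities $\|x\|^2$, $\|y\|^2$, $\|\nabla f(x)\|^2$ and $f(x)$ are within a factor $C$ of one another, and $\|x^{k+1/2}\|\le C\|x^k\|$. Hence $r_x\le C$ and $\theta\le C$ on $\Pcal$, and
\[
\|G_k\|_F\le C,\qquad\|P_{k+1}-P_k\|_F\le C\eta_k .
\]
The functions $q(y,\cdot)$ and $\theta$ are $C$-Lipschitz on $\Pcal$. By smoothness, for $P\in\Pcal$,
\begin{equation}\label{eq:noise}
\Big|\frac{f(x^k-Pg^k+\sigma_k\|g^k\|\xi^k)}{f(x^k)}-r_k(P)\Big|\le C\sigma_k,
\qquad\text{so}\qquad|\hat r_k-r_k(P_k)|\le C\sigma_k .
\end{equation}

\begin{lem}[Local model]\label{lem:local}
Suppose that $H^2f(x^j)\le\eta$ and $\sigma_j^2\le\eta\le1$. Then
\[
\|y^{j+1/2}-E(P_j)y^j\|\le C\sqrt\eta\,\|y^j\|,\qquad |r_j(P)-q(y^j,P)|\le C\sqrt\eta\quad\text{for all }P\in\Pcal.
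\]
\end{lem}

\begin{proof}
We have $H\|x^j\|\le C\sqrt\eta$, so \textbf{A2} gives $\|g^j-Ax^j\|\le C\sqrt\eta\|x^j\|$. For $x^+=x^j-Pg^j$ this yields $\|y^+-E(P)y^j\|\le C\sqrt\eta\|y^j\|$. Adding the perturbation proves the first claim.

By \textbf{A2}, $|f(x)-\frac12\|y\|^2|\le\frac H6\|x\|^3$ for all $x$. Apply this at $x^+$ and at $x^j$, using $\|x^+\|\le C\|x^j\|$. We obtain $|f(x^+)-q(y^j,P)f(x^j)|\le C\sqrt\eta\|x^j\|^2$. Dividing by $f(x^j)$ proves the second claim.
\end{proof}

\begin{lem}[Thin sets]\label{lem:thin}
Let $S$ be a measurable subset of the unit ball in $\mathbb{R}^n$. Suppose that it meets every line parallel to a given vector in a set of diameter at most $\lambda$. Then a uniform point of the ball lies in $S$ with probability at most $n\lambda$.
\end{lem}

\begin{proof}
Let $V_n$ be the volume of the ball. By Fubini's theorem, $S$ has volume at most $\lambda V_{n-1}$. The ball contains a double cone of volume $2V_{n-1}/n$, so $V_{n-1}/V_n\le n/2$.
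\end{proof}

\subsection{Proof of Lemma \ref{lem:regret}}

The matrix $G_k$ is the gradient at $P_k$ of the convex function $P\mapsto f(x^k-Pg^k+\sigma_k\|g^k\|\xi^k)/N(x^k)$. By \eqref{eq:noise},
\[
\langle G_k,P_k-Q\rangle\ge w_k(r_k(P_k)-r_k(Q))-C\sqrt{\eta_k}.
\]
Projection is nonexpansive, so
\[
\|P_{k+1}-Q\|_F^2\le\|P_k-Q\|_F^2-2\eta_k\langle G_k,P_k-Q\rangle+C\eta_k^2 .
\]
This proves \eqref{eq:onestep}. Dividing by $2\eta_k$ and summing by parts gives \eqref{eq:regret}.

Now take $Q=I$, for which $r_k(I)\le1-1/\kappa$. By \eqref{eq:noise}, after enlarging the constant in $\rho_K$, we have $\sum_{k\le K}w_k(1-\hat r_k)\ge K/(2\kappa)-\rho_K$. Also
\[
w_k(1-\hat r_k)\le\kappa(1-\min\{\hat r_k,1\})\le\kappa\log\frac{f(x^k)}{f(x^{k+1})}.
\]
Summing proves \eqref{eq:crude}.\qed

\subsection{Proof of Lemma \ref{lem:power}}

By symmetry, $\|Ey^+\|\|y\|\ge|\langle Ey^+,y\rangle|=|\langle y^+,Ey\rangle|$. The distance from $Ey$ to the line $\mathbb{R}y^+$ is at most $\|p\|$. Therefore
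\[
\frac{\|Ey^+\|^2\|y\|^2}{\|y^+\|^2}\ge\frac{\langle y^+,Ey\rangle^2}{\|y^+\|^2}\ge\|Ey\|^2-\|p\|^2,
\]
and we divide by $\|y\|^2$.\qed

\subsection{Proof of Theorem \ref{thm:best}}

Put $\eta:=\eta_k$ and $t:=\min\{\theta(P_k),1\}$. The hypotheses give
\begin{equation}\label{eq:small}
\eta m\le\zeta/C_0,\qquad\eta\le\zeta^2/C_0 .
\end{equation}
The constants $C$ and $C_1$ below do not depend on $C_0$, which is chosen last. Function values do not increase, so Lemma~\ref{lem:local} applies at every $j\ge k$. Call a run \emph{fast} if the event in the theorem occurs.

\paragraph{Step 1: a fast run contracts quickly throughout the window.}
Let $q_j:=q(y^j,P_j)$. We claim that $q_{j+1}\ge q_j-C\eta$. At a null step this follows from $\|P_{j+1}-P_j\|\le C\eta$. At an accepted step we also use Lemma~\ref{lem:power}, with $\|p\|\le C\sqrt\eta\|y^j\|$ by Lemma~\ref{lem:local}.

In a fast run, Lemma~\ref{lem:local} and $\theta(P_{k+m})\le\theta(P_k)+C\eta m$ bound $q_{k+m}$ from above. The claim then gives
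\[
q_j\le t-\zeta+C(\sqrt\eta+\eta m)\qquad\text{for }k\le j\le k+m .
\]
Both $\hat r_j$ and $\|y^{j+1/2}\|^2/\|y^j\|^2$ are within $C\sqrt\eta$ of $q_j$. By \eqref{eq:small}, for large $C_0$ both are at most $t-\zeta/2<1$. So a fast run has no null step in the window, and
\begin{equation}\label{eq:fast}
0<\|y^{j+1}\|^2\le(t-\zeta/2)\|y^j\|^2\qquad\text{for }k\le j\le k+m .
\end{equation}

\paragraph{Step 2: the reaction of the learner.}
Let $v$ be an eigenvector of $E(P_k)$ whose eigenvalue has the largest modulus. Consider two fast runs from $(x^k,P_k)$, the second marked by primes. Suppose that they use the same $\xi^j$ for $j>k$, and that $\xi^k-\xi'^k$ is a nonzero multiple of $A^{-1/2}v$. Define
\[
\Delta_j:=y^j-y'^j,\qquad\omega_j:=\max\{\|y^j\|,\|y'^j\|\},\qquad d_j:=\|\Delta_j\|/\omega_j\le2 .
\]
Then $d_k=0$, the vector $\Delta_{k+1}$ is parallel to $v$, and
\begin{equation}\label{eq:seed}
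d_{k+1}\ge\sigma_k\|\xi^k-\xi'^k\|/C .
\end{equation}

For $k\le j\le k+m$ write $G_j=-Z_j/N(x^j)$ with $Z_j=g^{j+1}(g^j)^\top$. Smoothness gives
\[
\|Z_j-Z_j'\|_F\le C\omega_j(\|\Delta_j\|+\|\Delta_{j+1}\|),\qquad|N(x^j)-N(x'^j)|\le C\omega_j\|\Delta_j\|.
\]
The next estimate is symmetric in the two runs, so assume $\omega_j=\|y^j\|$. Then $N(x^j)\ge\omega_j^2/C$. Using $\omega_{j+1}\le C\omega_j$,
\[
\|G_j-G_j'\|_F\le\frac{\|Z_j-Z'_j\|_F+\|G_j'\|_F\,|N(x^j)-N(x'^j)|}{N(x^j)}\le C(d_j+d_{j+1}).
\]
Since projection is nonexpansive,
\begin{equation}\label{eq:reaction}
\|P_j-P_j'\|_F\le C\eta\sum_{i=k+1}^jd_i .
\end{equation}

For $k<j\le k+m$, subtracting the two updates gives
\begin{align*}
p_j:=\Delta_{j+1}-E(P_j)\Delta_j={}&-A^{1/2}P_j\big(g^j-g'^j-A(x^j-x'^j)\big)\\
&+\sigma_j(\|g^j\|-\|g'^j\|)A^{1/2}\xi^j-A^{1/2}(P_j-P_j')g'^j .
\end{align*}
On the segment $[x^j,x'^j]$ the Hessian is within $C\sqrt\eta$ of $A$. So the first two terms have norm at most $C\sqrt\eta\|\Delta_j\|$. Bounding the third by \eqref{eq:reaction},
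\begin{equation}\label{eq:p}
\frac{\|p_j\|}{\|\Delta_j\|}\le C\sqrt\eta+C\eta\sum_{i=k+1}^j\frac{d_i}{d_j}\qquad\text{whenever }\Delta_j\ne0 .
\end{equation}

\paragraph{Step 3: the two runs separate.}
We show by induction on $j=k+1,\dots,k+m$ that
\[
\text{(i)}\ \ q(\Delta_j,P_j)\ge t-C_1\eta(j-k),\qquad\quad\text{(ii)}\ \ d_{j+1}\ge e^{\zeta/10}d_j .
\]
Claim (i) holds at $j=k+1$ for large $C_1$, because $q(\Delta_{k+1},P_k)=\theta(P_k)\ge t$.

Assume (i) at $j$ and (ii) at all earlier indices. The sum in \eqref{eq:p} is then at most $(1-e^{-\zeta/10})^{-1}\le11/\zeta$. By \eqref{eq:small}, $\eta/\zeta\le\sqrt\eta$. Hence
\begin{equation}\label{eq:p2}
\|p_j\|\le C\sqrt\eta\,\|\Delta_j\|,
\end{equation}
with $C$ independent of $C_1$. For large $C_0$ it follows that
\[
\|\Delta_{j+1}\|^2\ge(t-C_1\eta m-C\sqrt\eta)\|\Delta_j\|^2\ge(t-\zeta/4)\|\Delta_j\|^2>0 .
\]
On the other hand, \eqref{eq:fast} gives $\omega_{j+1}^2\le(t-\zeta/2)\omega_j^2$. Since $t\le1$ and $\zeta\le 1$,
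\[
\frac{d_{j+1}^2}{d_j^2}\ge\frac{t-\zeta/4}{t-\zeta/2}\ge1+\frac\zeta4\ge e^{\zeta/5}.
\]
This is (ii) at $j$. Finally, Lemma~\ref{lem:power}, \eqref{eq:p2} and $\|P_{j+1}-P_j\|\le C\eta$ give $q(\Delta_{j+1},P_{j+1})\ge q(\Delta_j,P_j)-C\eta$. Taking $C_1$ at least this $C$ proves (i) at $j+1$.

\paragraph{Step 4: fast runs are rare.}
By (ii) and $d_{k+m+1}\le2$, we have $d_{k+1}\le2e^{-m\zeta/10}$. By \eqref{eq:seed}, $\|\xi^k-\xi'^k\|\le C\sigma_k^{-1}e^{-m\zeta/10}$.

Now fix $(\xi^j)_{j>k}$. We have shown that the set of $\xi^k$ leading to a fast run meets each line parallel to $A^{-1/2}v$ in a set of at most this diameter. Apply Lemma~\ref{lem:thin} and integrate over $(\xi^j)_{j>k}$.\qed

\section{Proof of results in Section \ref{sec:main}}

\subsection{Proof of Theorem \ref{thm:finite}}

Recall that $r_k$ and $\theta$ are bounded by $C$ and that the method is monotone. So we may assume that $\eta\ell$ is below any prescribed inverse polynomial in $\kappa$ and $R$; otherwise all claims hold after enlarging $C$. Note that $\ell\ge1$.

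By \eqref{eq:crude}, $f(x^{k+1})\le f(x^1)\exp(-\frac{k}{4\kappa^2}+\frac{D^2}{2\eta})$. Since $\sigma^2\le\eta$, we also have $H^2f(x^1)/\eta\le e^{2\ell}\le e^{2/\eta}$. Hence there is a deterministic $k_0\le C(1+D^2)/\eta$ such that $H^2f(x^k)\le\eta$ for all $k\ge k_0$.

Take $m:=\lceil\sqrt{\ell/\eta}\,\rceil\le2/\eta$ and $\zeta:=10C_0\sqrt{\eta\ell}\le1$. These satisfy the hypotheses of Theorem~\ref{thm:best}. Its failure probability is at most
\[
C_0n\sigma^{-1}e^{-C_0\ell}\le n\sigma^{-1}e^{-\ell}\le\delta/K .
\]
Let $k_1:=k_0+m\le C(1+D^2)/\eta$. By a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:u}
u_k:=r_k(P_k)-\theta^\star+\zeta\ge\min\{\theta(P_k),1\}-\theta^\star\ge0\qquad\text{for }k_1\le k\le K .
\end{equation}
We work on this event. Together with \eqref{eq:noise} and $\theta^\star<1$, it proves (c).

Fix $P^\star\in\Pcal^\star$. By Lemma~\ref{lem:local},
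\begin{equation}\label{eq:comp}
r_k(P^\star)\le\theta^\star+C\sqrt\eta\qquad\text{for }k\ge k_0 .
\end{equation}
Apply \eqref{eq:regret} with $Q=P^\star$, and bound each term with $k<k_1$ by $C$ in absolute value. This gives $\sum_{k_1\le k\le K}w_ku_k\le\rho_K+Ck_1+C\zeta K$. The terms are nonnegative and $w_k\ge1/2$, so we may remove the weights. With $\epsilon:=\sqrt{\eta\ell}+(1+D^2)/(\eta K)$ we obtain
\begin{equation}\label{eq:l1}
\frac1K\sum_{k_1\le k\le K}u_k\le C\epsilon,\qquad\text{and hence}\qquad\frac1K\sum_{k=1}^K|r_k(P_k)-\theta^\star|\le C\epsilon .
\end{equation}

For (a), \eqref{eq:comp} gives $\theta_K^\star\le\theta^\star+C\epsilon$. By \eqref{eq:regret} and \eqref{eq:l1},
\[
\theta_K^\star\ge\frac{\sum_kw_kr_k(P_k)-\rho_K}{\sum_kw_k}\ge\theta^\star-C\epsilon .
\]
For (b), use $f(x^{K+1})/f(x^1)\le\prod_k\hat r_k\le(\frac1K\sum_k\hat r_k)^K$ with \eqref{eq:noise} and \eqref{eq:l1}.

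For (d), the bounds $\theta\le C$ and $1-\theta^\star\ge1/\kappa$ imply $\theta(P)-\theta^\star\le C(\min\{\theta(P),1\}-\theta^\star)$ on $\Pcal$. Now use \eqref{eq:u}, \eqref{eq:l1} and the convexity of $\theta$.\qed

\subsection{Proof of Theorem \ref{thm:limit}}

Under \eqref{eq:schedule}, $\rho_K=o(K)$. By \eqref{eq:crude}, $f(x^k)$ decays exponentially, so $H^2f(x^k)\le\eta_k$ beyond a deterministic index.

Fix $\zeta\in(0,1]$. For large $j$ put $m:=\lfloor\zeta/(2C_0\eta_j)\rfloor$ and $k:=j-m$. Since $m=o(j)$, we have $\eta_k\le2\eta_j$, and Theorem~\ref{thm:best} applies. Its failure probability is summable in $j$, because $m$ has order $j^a$ and $\log(1/\sigma_k)=o(j^a)$. Apply the Borel--Cantelli lemma for $\zeta=1,\frac12,\frac13,\dots$. Almost surely,
\begin{equation}\label{eq:sandwich}
\min\{\theta(P_k),1\}-o(1)\le r_k(P_k)\le\theta(P_k)+o(1),
\end{equation}
where the upper bound comes from Lemma~\ref{lem:local}.

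Let $D_k:=\dist(P_k,\Pcal^\star)$. Use \eqref{eq:onestep} with $Q=\Pi_{\Pcal^\star}[P_k]$, for which $r_k(Q)\le\theta^\star+o(1)$. Since $\frac12\le w_k\le\kappa$,
\[
D_{k+1}^2\le D_k^2-\eta_k\big(\min\{\theta(P_k),1\}-\theta^\star-o(1)\big).
\]
Fix $\lambda>0$. By compactness, the bracket exceeds a positive constant for all large $k$ with $D_k\ge\lambda$. As $\sum_k\eta_k=\infty$, we have $D_k<\lambda$ infinitely often. Moreover, $|D_{k+1}-D_k|\to0$, and $D_k$ eventually decreases whenever it is at least $\lambda$. So $\limsup_kD_k\le\lambda$, and thus $D_k\to0$.

Now \eqref{eq:sandwich} and \eqref{eq:noise} show that $r_k(P_k)$ and $\hat r_k$ tend to $\theta^\star<1$. In particular there are finitely many null steps, and the second limit follows. Finally, \eqref{eq:regret} gives $\liminf_K\theta_K^\star\ge\theta^\star$, and any $P^\star\in\Pcal^\star$ gives $\limsup_K\theta_K^\star\le\theta^\star$.\qed

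\subsection{Proof of Corollary \ref{cor:dual}}

Each summand of $X_K^\pm$ has norm at most $C$. Matrices in $\Pcal^\star$ have norm at most $2/\mu<R$. So for large $k$ we have $x^{k+1}=x^{k+1/2}$ and $P_{k+1}=P_k-\eta_k\Pi_\Scal[G_k]$.

For any bounded sequence $(b_k)$, summation by parts gives $\sum_{k\le K}(b_k-b_{k+1})/\eta_k=\Ocal(1/\eta_K)=o(K)$. Taking $b_k=P_k$ and then $b_k=\|P_k\|_F^2$ yields
\begin{equation}\label{eq:balance}
\frac1K\sum_{k=1}^K\Pi_\Scal[G_k]\to0,\qquad\frac1K\sum_{k=1}^K\langle G_k,P_k\rangle\to0 .
\end{equation}
We have $X_K^+-X_K^-=-\frac{2s}{K}\sum_k(G_k+G_k^\top)+o(1)$. So the first limit gives $X^+-X^-\perp\Scal$.

Up to errors $o(\|x^k\|)$, we have $g^k=Ax^k$, $g^{k+1}=Ax^{k+1}$ and $-P_kg^k=x^{k+1}-x^k$. By Theorem~\ref{thm:limit}, $\|y^{k+1}\|^2=(s^2+o(1))\|y^k\|^2$. Therefore
\[
\langle G_k,P_k\rangle=\frac{s^2\|y^k\|^2-\langle y^{k+1},y^k\rangle}{N(x^k)}+o(1).
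\]
Let $W_K:=\frac1K\sum_k\|y^k\|^2/N(x^k)\in[1/C,C]$. The second limit in \eqref{eq:balance} says that the average of $\langle y^{k+1},y^k\rangle/N(x^k)$ is $s^2W_K+o(1)$. Hence
\[
\langle A^{-1},X_K^\pm\rangle=\frac1K\sum_{k=1}^K\frac{\|sy^k\pm y^{k+1}\|^2}{N(x^k)}+o(1)=2s^2(1\pm s)W_K+o(1).
\]
The claim follows from $(1+s)/(1-s)=\kappa_\Scal$.\qed

\section{Proof of results in Section \ref{sec:momentum}}

\subsection{Proof of Theorem \ref{thm:momentum}}

In this proof constants may depend on the problem and on the point $\hat\Theta$ fixed below, but not on the iteration. Let $z^k:=(y^k,y^{k-1})$ and $\Theta_k:=(P_k,\beta_k)$. Then $N_k=N(z^k)$ for a positive definite quadratic form $N$, and
\[
z^{k+1}=M(\Theta_k)z^k+\sigma_k\sqrt{N(z^k)}\,(A^{1/2}\xi^k,0),\qquad\Theta_{k+1}=\Pi_\Qcal[\Theta_k-\eta_kG_k].
\]
Here $G_k$ is a bilinear function of $(z^{k+1},z^k)$ divided by $N(z^k)$, and it is bounded. Let $Y(z,\Theta)$ be the first block of $M(\Theta)z$. For $\Theta'\in\Qcal$, the definition \eqref{eq:hb} gives
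\begin{equation}\label{eq:Gamma}
\langle G_k,\Theta_k-\Theta'\rangle=\Gamma(z^k,\Theta_k,\Theta')+\Ocal(\sigma_k),\qquad
\Gamma(z,\Theta,\Theta'):=\frac{\langle Y(z,\Theta),Y(z,\Theta)-Y(z,\Theta')\rangle}{N(z)} .
\end{equation}

Each eigenvector $v$ of $B(\Theta)$, with eigenvalue $\lambda$, gives an invariant plane $\mathrm{span}\{(v,0),(0,v)\}$ of $M(\Theta)$. On it the characteristic polynomial is $X^2-\lambda X+\beta$. Consequently, for $t>0$ with $t^2\ge\beta$,
\begin{equation}\label{eq:roots}
\varrho(\Theta)\le t\iff\|B(\Theta)\|\le t+\beta/t .
\end{equation}
Let $\Qcal^\star:=\{\Theta\in\Qcal:\varrho(\Theta)\le\bar\varrho\}$, a nonempty compact set. We show that $\dist(\Theta_k,\Qcal^\star)\to0$.

\paragraph{Step 1: dominant directions push toward $\Qcal^\star$.}
Fix $\hat\Theta=(\hat P,\hat\beta)\in\Qcal\setminus\Qcal^\star$, and write $M$, $B$, $\varrho$ for the values at $\hat\Theta$. Since $\varrho>\bar\varrho\ge\hat\beta^{1/2}$, we have $\|B\|=\varrho+\hat\beta/\varrho$. The eigenvalues of $M$ of modulus $\varrho$ are real and semisimple. Their eigenvectors span
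\[
V:=\{(u_++u_-,\,(u_+-u_-)/\varrho):\ Bu_\pm=\pm\|B\|u_\pm\}.
\]
For $0\ne z\in V$ we have $Y(z,\hat\Theta)=\varrho(u_+-u_-)$ and $u_+\perp u_-$. Let $\Theta'=(P',\beta')\in\Qcal^\star$ and $B':=B(\Theta')$. Since $B'$ is symmetric, the cross terms cancel, and
\begin{align*}
N(z)\Gamma(z,\hat\Theta,\Theta')&=(\varrho^2+\beta')\|u_+-u_-\|^2-\varrho\big(\langle u_+,B'u_+\rangle-\langle u_-,B'u_-\rangle\big)\\
&\ge\varrho\,\big(\varrho+\beta'/\varrho-\|B'\|\big)\big(\|u_+\|^2+\|u_-\|^2\big).
\end{align*}
This is positive, because $\|B'\|\le\bar\varrho+\beta'/\bar\varrho<\varrho+\beta'/\varrho$ by \eqref{eq:roots}.

Let $W$ be the sum of the other generalized eigenspaces of $M$. Choose norms on $V$ and $W$ such that $|Mz|=\varrho|z|$ on $V$ and $|Mz|\le\varrho_0|z|$ on $W$, with $\varrho_0<\varrho$. For $z=z_V+z_W$ set
\[
|z|:=\max\{|z_V|,|z_W|\},\qquad\Ccal_t:=\{z\ne0:|z_W|\le t|z_V|\}.
\]
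Let $v$ be an eigenvector of $B$ with eigenvalue $\pm\|B\|$. Its invariant plane meets $W$ in the line through $(\pm\hat\beta v/\varrho,v)$, so $(v,0)\notin W$. Rescale the norm on $W$ so that $(v,0)\in\Ccal_1$.

The function $\Gamma$ is continuous and homogeneous of degree zero in $z$. By compactness there are $c>0$, $\tau\in(0,1]$ and an open ball $U'$ around $\hat\Theta$ such that $\Gamma\ge c$ on $\Ccal_\tau\times U'\times\Qcal^\star$.

\paragraph{Step 2: invariant cones.}
Put $\nu:=\tau(\varrho-\varrho_0)/4$ and $\gamma:=(\varrho_0+\nu/\tau)/(\varrho-\nu)<1$. Suppose that $|z^+-Mz|\le\nu|z|$. Estimating the two components separately gives
\begin{align}
z\in\Ccal_t,\ \tau\le t\le1&\quad\Longrightarrow\quad z^+\in\Ccal_{\gamma t}\ \text{ and }\ |z^+|\ge(\varrho-\nu)|z|,\label{eq:cone}\\
z^+\notin\Ccal_1&\quad\Longrightarrow\quad|z^+|\le(\varrho_0+\nu)|z|\le\gamma(\varrho-\nu)|z|.\label{eq:out}
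\end{align}
Shrink $U'$ so that $M(\Theta)-M$ has operator norm at most $\nu/2$ on $U'$. Let $U$ be the concentric ball of half the radius. Define
\[
T_k:=\big\lceil(\log(2k/\sigma_k)/\eta_k)^{1/2}\big\rceil,\qquad m_k:=\big\lceil 2\log(2k/\sigma_k)/\log(1/\gamma)\big\rceil .
\]
By \eqref{eq:schedule}, $\eta_kT_k\to0$ and $m_k/T_k\to0$. Let $k$ be large and $\Theta_k\in U$. Then every run satisfies $\Theta_j\in U'$ and $|z^{j+1}-Mz^j|\le\nu|z^j|$ for $k\le j\le k+T_k$.

\paragraph{Step 3: the run enters the cone.}
Call a run \emph{stuck} if $z^j\notin\Ccal_1$ for all $k<j\le k+m_k+1$. Take two stuck runs that differ only in $\xi^k$, by a nonzero multiple of $A^{-1/2}v$. Let $\Delta_j:=z^j-z'^j$ and $d_j:=|\Delta_j|/\max\{|z^j|,|z'^j|\}$. Then $\Delta_{k+1}$ is parallel to $(v,0)$, so it lies in $\Ccal_1$, and \eqref{eq:seed} holds.

The numerator of $G_j$ is bilinear, $N$ is a positive definite quadratic form, and $|z^{j+1}|\le C|z^j|$. So the estimates leading to \eqref{eq:reaction} apply unchanged, and $\|\Theta_j-\Theta_j'\|\le C\eta_k\sum_{i=k+1}^jd_i$.

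Suppose that $k<j\le k+m_k$, $\Delta_j\in\Ccal_1$ and $d_{k+1}\le\dots\le d_j$. Subtract the two updates and use that $\sqrt N$ is a norm. For large $k$,
\[
|\Delta_{j+1}-M\Delta_j|\le(\nu/2+C\sigma_j+C\eta_km_k)|\Delta_j|\le\nu|\Delta_j| .
\]
Apply \eqref{eq:cone} to the difference and \eqref{eq:out} to both runs. This gives $\Delta_{j+1}\in\Ccal_1$ and $d_{j+1}\ge d_j/\gamma$. By induction, $d_{k+1}\le2\gamma^{m_k}$.

By \eqref{eq:seed} and Lemma~\ref{lem:thin}, the conditional probability of being stuck is at most $Cn\gamma^{m_k}/\sigma_k=\Ocal(k^{-2})$. So almost surely, for all large $k$ with $\Theta_k\in U$, the run enters $\Ccal_1$ within $m_k+1$ steps.

\paragraph{Step 4: convergence of the parameters.}
By \eqref{eq:cone}, the run then enters $\Ccal_\tau$ after a bounded number of further steps, and it stays there until step $k+T_k$. Let $\Theta'$ be a point of $\Qcal^\star$ nearest to $\Theta_k$. By \eqref{eq:Gamma}, $\langle G_j,\Theta_j-\Theta'\rangle\ge c-o(1)$ for all but $o(T_k)$ of the indices $k\le j<k+T_k$. It is bounded at the remaining indices, and $\eta_j/\eta_k\to1$ uniformly in the window. Summing
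\[
\|\Theta_{j+1}-\Theta'\|^2\le\|\Theta_j-\Theta'\|^2-2\eta_j\langle G_j,\Theta_j-\Theta'\rangle+C\eta_j^2
\]
gives, for all large $k$ with $\Theta_k\in U$,
\begin{equation}\label{eq:window}
\dist(\Theta_{k+T_k},\Qcal^\star)^2\le\dist(\Theta_k,\Qcal^\star)^2-c\sum_{j=k}^{k+T_k-1}\eta_j .
\end{equation}

Fix $\epsilon>0$, and cover $\{\Theta\in\Qcal:\dist(\Theta,\Qcal^\star)\ge\epsilon\}$ by finitely many balls $U$. The length $T_k$ does not depend on the ball. So almost surely \eqref{eq:window} holds, with one $c>0$, for all large $k$ at which the distance is at least $\epsilon$.

Split time into consecutive windows $[k,k+T_k)$. The distance changes by $o(1)$ within each window, and $\sum_j\eta_j=\infty$. As in the proof of Theorem~\ref{thm:limit}, its upper limit is at most $\epsilon$. Thus $\dist(\Theta_k,\Qcal^\star)\to0$ almost surely, and the first claim follows from the continuity of $\varrho$.

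\paragraph{Step 5: the rate.}
Fix $\epsilon>0$. The resolvents of $M(\Theta)$, for $\Theta\in\Qcal^\star$, are uniformly bounded on the circle of radius $\bar\varrho+\epsilon$. By Cauchy's formula there is an $m$ with $\|M(\Theta)^m\|\le(\bar\varrho+2\epsilon)^m$ on $\Qcal^\star$. By Step 4 and $\eta_k,\sigma_k\to0$,
\[
\|z^{k+m}\|\le\big((\bar\varrho+2\epsilon)^m+o(1)\big)\|z^k\| .
\]
This proves the second claim.

For the last claim, let $t:=\max\{\sqrt{\bar\beta},1-\frac1{(1-\bar\beta)\kappa^\star}\}<1$, and let $P$ attain $\kappa^\star$. The spectrum of $B(P,\bar\beta)$ lies in $[\bar\beta,1+\bar\beta-1/\kappa^\star]$. Moreover,
\[
1+\bar\beta-t-\bar\beta/t=(1-t)(1-\bar\beta/t)\le(1-t)(1-\bar\beta)\le1/\kappa^\star .
\]
By \eqref{eq:roots}, $\varrho(P,\bar\beta)\le t$, and so $\bar\varrho\le t$.\qed

\section{Proof of results in Section \ref{sec:sharp}}

\subsection{Proof of Proposition \ref{prop:sharp}}

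Write $\sigma=\sigma(K)$ and $\tau_k:=|x_2^k/x_1^k|$, and let $e_1,e_2$ be the coordinate vectors. The first trial point is $((1-1/\kappa)x_1^1,0)+\Ocal(\sigma)$. For large $K$ it is accepted, and $\tau_2=\Ocal(\sigma)$.

Suppose that $\tau_k$ and $\sigma$ are below a small threshold depending only on $\kappa$. Then $\|g^k\|\le2|x_1^k|$ and $|x_1^{k+1/2}|\ge|x_1^k|/4$. The second coordinate of the trial point has modulus at most $(\kappa\tau_k/2+2\sigma)|x_1^k|$ in case (a), and at most $2\sigma|x_1^k|$ in case (b). Whether or not the step is accepted,
\[
\tau_{k+1}\le2\kappa\tau_k+8\sigma\ \text{ in case (a)},\qquad\tau_{k+1}\le\max\{\tau_k,8\sigma\}\ \text{ in case (b)}.
\]
By induction, $\max_{2\le k\le K}\tau_k\to0$ as $K\to\infty$ in both cases.

The endpoint $P$ of $\Pcal$ with upper left entry $\kappa/2$ has $r_{e_1}(P)=1/4$. The ratio $r_x(P)$ depends continuously on the line through $x$, and the weights lie in $[\frac12,\kappa]$. Hence $\limsup_K\theta_K^\star\le1/4$.

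It remains to bound the worst-case rate. In case (a) it equals $(\frac{\kappa-1}{\kappa+1})^2\ge(1-2/\kappa)^2$. In case (b), $r_{e_2}=t^2\ge1$ for $t\ge1$, and $r_{e_1}=(1-\frac{1+t}{\kappa})^2\ge(1-2/\kappa)^2$ for $t\le1$.\qed

\end{document}
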